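# Exact Class-size Dependence of Consistent Convex Losses for Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a nonnegative convex loss for $k$-category classification must over-penalize in order to be consistent at a prescribed rate. Suppose that predictions are deterministic, and that the excess loss must dominate $g$ of the excess classification error, where $g$ is convex and increasing with $g(0)=0$. We show that the least possible loss at the zero score vector, for the worst label, is exactly $\sum_{j<k}g(1/j)$. An explicit piecewise linear loss attains this value. For $g(\epsilon)=\epsilon$, the optimal factor over the Crammer–Singer hinge loss is the harmonic number $H_{k-1}$, whereas the standard consistent hinge losses need at least $k-1$. A class-size independent factor is possible if and only if $\sum_j g(1/j)$ converges. We also study the soft-sup losses proposed by Zhang as a remedy for over-penalization. Under monotonicity, convexity and margin conditions, they pay a factor of order $\ln k$ for any fixed positive $g$, and their $g$ is at best quadratic.

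## 1 Introduction

Each input $x$ comes with a finite set $\mathbf{GEN}(x)$ of at least two candidate outputs, which contains the correct one. Each candidate $c$ has a feature vector $\mathbf f_{x,c}$ in a Hilbert space $\mathcal H$. A weight vector $\mathbf w$ produces the score vector $z(\mathbf w,x)=(\mathbf w\cdot\mathbf f_{x,c})_c$. The prediction $d(z)$ is a candidate of largest score, with ties broken by a fixed rule. We write $\ell_D(\mathbf w)$ for the classification error under a distribution $D$, and $\ell_D^*$ for the Bayes error.

Given an i.i.d. sample $S$ of size $n$, a convex loss $L\ge0$ and $\lambda>0$, consider
$$\hat{\mathbf w}_S=\arg\min_{\mathbf w\in\mathcal H}\left[\frac1n\sum_{i=1}^nL(z(\mathbf w,X_i),Y_i)+\frac\lambda2\|\mathbf w\|^2\right].\tag{1}$$
Zhang [14] studied this estimator for losses of the form
$$L(z,y)=\psi\Big(\sum_{c\ne y}\phi(z_y-z_c)\Big).\tag{2}$$
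He obtained bounds whose estimation terms are free of the number $k$ of candidates, and observed that $k$ can return through the loss itself. With $h(m)=\max(1-m,0)$, the Weston–Watkins loss $\sum_{c\ne y}h(z_y-z_c)$ [13] can be $k-1$ times the Crammer–Singer loss $\max_{c\ne y}h(z_y-z_c)$ [4]. Neither is consistent [15]. He therefore proposed soft versions of the maximum, notably a maximum entropy loss with a margin, to remove the over-penalization while allowing consistency.

We determine how far these two aims are compatible. For a distribution $q$ on the candidates, let
$$W(z,q)=\sum_yq_yL(z,y),\qquad W^*(q)=\inf_zW(z,q).$$
As in [1, 15], consistency is measured by a *comparison inequality*
$$g\big(\max_cq_c-q_{d(z)}\big)\le W(z,q)-W^*(q)\qquad\text{for all }z,q,\tag{3}$$
where $g:[0,1]\to[0,\infty)$ is nondecreasing. Let $Q(\mathbf w)=\mathbf E\,L(z(\mathbf w,X),Y)$ and $Q^*=\mathbf E\,W^*(q(X))$, where $q(X)$ is the conditional law of $Y$. For convex $g$, (3) and Jensen's inequality give
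$$g(\ell_D(\mathbf w)-\ell_D^*)\le Q(\mathbf w)-Q^*.$$

Over-penalization is measured by the constants $\kappa,\eta\ge0$ in
$$0\le L(z,y)\le\kappa\max_{c\ne y}h(z_y-z_c)+\eta\qquad\text{for all }z,y.\tag{4}$$
Multiplying $L$ by a constant improves one of (3) and (4) at the expense of the other, so they must be considered together. The need for such a normalization in structured prediction was stressed in [10]. For two classes, the hinge loss satisfies both with $g(\epsilon)=\epsilon$, $\kappa=1$ and $\eta=0$. Our question is what replaces this fact when $k$ is large.

## 2 Arbitrary Convex Losses

Call $\inf_z\max_yL(z,y)$ the *height* of $L$. Taking $z=0$ in (4) shows that the height is at most $\kappa+\eta$. Define
$$A_j=\sum_{i=1}^{j-1}g(1/i),\qquad H_j=\sum_{i=1}^j\frac1i .$$
The following lower bound needs no symmetry or smoothness, and allows any coding of the outputs. It is proved in Appendix B.

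**Theorem 2.1** *Let $\mathcal Z$ be a convex subset of a real vector space, and let $L(\cdot,y):\mathcal Z\to[0,\infty)$ be convex for $y=1,\dots,k$. Let $d:\mathcal Z\to\{1,\dots,k\}$ be any map. If (3) holds for a nondecreasing $g$, then*
$$\inf_{z\in\mathcal Z}\max_yL(z,y)\ge A_k .$$

For $g(\epsilon)=\epsilon$ this gives $\kappa+\eta\ge H_{k-1}\ge\ln k$. Thus no convex loss keeps both properties of the binary hinge loss with class-size independent constants.

Convexity is needed, since the 0-1 loss itself has height one. Deterministic prediction is also needed. If $z$ ranges over the simplex and the prediction is drawn from $z$, then $L(z,y)=1-z_y$ equals the expected 0-1 loss.

One might hope to avoid the bound by analyzing the estimator directly, without (3). The next result, also proved in Appendix B, rules this out for oracle inequalities that are linear in the excess loss.

**Corollary 2.1** *Let $L(\cdot,y):\mathbb R^k\to[0,\infty)$ be convex. Suppose that for every problem with $\mathcal H=\mathbb R$, at most two inputs and $k$ candidates per input, there is a sequence $\lambda_n\to0$ along which (1) satisfies*
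$$\liminf_{n\to\infty}\mathbf E_S\,\ell_D(\hat{\mathbf w}_S)-\ell_D^*\le\inf_{\mathbf w}Q(\mathbf w)-Q^*.$$
*Then the height of $L$ is at least $H_{k-1}$.*

Linear comparison inequalities are known to hold, with some constant, for all consistent polyhedral losses [7]. Explicit ones are available for the loss of Lee, Lin and Wahba [8], for the loss of [5, 6], and for the hinge-like losses of [11]. All these explicit examples have $W^*(q)=C(1-\max_cq_c)$ for some $C$. We note in Appendix B that such a loss has height at least $k-1$ once it is scaled to satisfy (3) with $g(\epsilon)=\epsilon$. The smooth construction of [3] also carries a factor of order $k$ for deterministic prediction. We now close the gap between $k-1$ and $H_{k-1}$.

## 3 The Harmonic Hinge Loss and Its Relatives

For a nonempty set $T$ of candidates, let $\bar z_T$ be the average score on $T$. Given $g$ and a scale $s>0$, define
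$$L_g(z,y)=\max_{T\ni y}\big[A_{|T|}+s(\bar z_T-z_y)\big].\tag{5}$$
This loss is convex, and the choice $T=\{y\}$ shows that it is nonnegative. It can be evaluated by sorting, because the best $T$ of each size consists of $y$ and its highest-scoring competitors.

The form of (5) is adapted from the adversarial loss of [6], also derived in [5]. That loss uses the offsets $1-1/|T|$ and maximizes over all $T$, and it belongs to the Fenchel–Young family [2]. Here the offsets are dictated by Theorem 2.1. For $g(\epsilon)=\epsilon$ we call (5) the *harmonic hinge loss*. Harmonic weights also occur in the ranking loss of [12], where they weight pairwise hinge terms.

The proof of the next theorem is in Appendix C.

**Theorem 3.1** *Let $g$ be convex and nondecreasing with $g(0)=0<g(1)$, and let $s\ge\max_{2\le j\le k}jA_j/(j-1)$. On every set of $j\le k$ candidates, the following hold.*

*(a) The loss $L_g$ satisfies (3).*

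*(b) We have $L_g(0,y)=A_j$, and (4) holds with $\kappa=s(1-1/k)$ and $\eta=0$.*

*(c) Among nonnegative convex losses that satisfy (3) and are invariant under relabeling, $L_g$ has the smallest $W^*(q)$ for every $q$.*

**Corollary 3.1** *Let $g$ be as in Theorem 3.1, and consider nonnegative convex losses satisfying (3).*

*(i) With $k$ candidates, the least height and the least value of $\max_yL(0,y)$ both equal $A_k$.*

*(ii) The least $\kappa$ in (4) with $\eta=0$ lies in $[A_k,2A_k]$. For $g(\epsilon)=\epsilon$ it equals $H_{k-1}$.*

*(iii) The constants in (4) can be chosen independently of $k$ if and only if $A_\infty=\sum_{j\ge1}g(1/j)$ is finite.*

*Proof.* All the lower bounds come from Theorem 2.1. For the upper bounds, apply Theorem 3.1 with $s=2A_k$, or with $s=2A_\infty$ in (iii). For $g(\epsilon)=\epsilon$, the sequence $(1+1/i)H_i$ has increments
$$\frac{i+2}{(i+1)^2}-\frac{H_i}{i(i+1)}>0.$$
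We may therefore take $s=kH_{k-1}/(k-1)$, which gives $\kappa=H_{k-1}$. $\square$

With this choice of $s$ and $k=2$, the harmonic hinge loss is the ordinary hinge loss.

A quadratic $g$ with class-size independent constants can already be obtained from the sparsemax loss [9, 2]. Corollary 3.1 shows that one can come within logarithmic factors of a linear $g$, and it locates the boundary:

- For $g(\epsilon)=\epsilon/\ln(e/\epsilon)$, the cost is of order $\ln\ln k$.
- For $g(\epsilon)=\epsilon/\ln^2(e/\epsilon)$, we have $A_\infty\le2$, so the single loss (5) with $s=4$ serves all class sizes.

The leave-one-out argument of [14] turns these properties into generalization bounds. Details are in Appendix D.

**Theorem 3.2** *Let $g$ be as in Theorem 3.1 with $g(1)=1$, and let $M=\sup_x\max_{c,c'\in\mathbf{GEN}(x)}\|\mathbf f_{x,c}-\mathbf f_{x,c'}\|<\infty$. Assume one of the following:*

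- *$|\mathbf{GEN}(x)|\le k$ for all $x$, and $s,\kappa$ are as in Theorem 3.1;*
- *$A_\infty<\infty$ and $\kappa=s\ge2A_\infty$.*

*Then the estimator (1) with the loss (5) satisfies*
$$g\big(\mathbf E_S\,\ell_D(\hat{\mathbf w}_S)-\ell_D^*\big)\le\inf_{\mathbf w}\Big[Q(\mathbf w)-Q^*+\frac\lambda2\|\mathbf w\|^2\Big]+\frac{\kappa^2M^2}{\lambda n}$$
*and*
$$\mathbf E_S\,\ell_D(\hat{\mathbf w}_S)\le\Big(1+\frac{2\kappa^2M^2}{\lambda n}\Big)\inf_{\mathbf w}\Big[\kappa\,\mathbf E\max_{c\ne Y}h\big(\mathbf w\cdot(\mathbf f_{X,Y}-\mathbf f_{X,c})\big)+\frac\lambda2\|\mathbf w\|^2\Big].$$

For the harmonic hinge loss, the first inequality shows that Corollary 2.1 is sharp.

For $g(\epsilon)=\epsilon/\ln^2(e/\epsilon)$ and $\kappa=4$, neither inequality involves the class size. The second is then, up to constants, the SVM bound of [14] with the sum of hinge losses replaced by their maximum. If $\mathbf w_*$ separates the data with unit margin, it gives error $O(M^2\|\mathbf w_*\|^2/n)$ at $\lambda=\kappa^2M^2/n$. If some $\mathbf w$ attains $Q^*$, the first gives excess error $O(n^{-1/2}\ln^2n)$ at $\lambda=n^{-1/2}$. The approximation term $Q(\mathbf w)-Q^*$ depends on the loss, and we do not claim that (5) makes it smaller than other losses do.

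## 4 Soft-sup Losses and Maximum Entropy

We return to the form (2). We assume that $\psi$ is strictly increasing, and that $\phi:\mathbb R\to[0,\infty)$ is convex and nonincreasing. This covers the Weston–Watkins loss and both remedies suggested in [14]:
$$\Big(\sum_{c\ne y}h(z_y-z_c)^p\Big)^{1/p}\quad(p\ge1),\qquad\frac1p\ln\Big(1+\sum_{c\ne y}e^{p(\gamma-z_y+z_c)}\Big)\quad(p>0).\tag{6}$$
The pair $(\psi,\phi)$ may be tuned to $k$ in any way, and need not be differentiable. Since $|\mathbf{GEN}(x)|$ varies with $x$, the same pair is used on candidate sets of all sizes up to $k$. The following theorem is proved in Appendix E.

**Theorem 4.1** *Let $k\ge3$, and let $\psi,\phi$ be as above. Suppose that on candidate sets of sizes $2,\dots,k$, the loss (2) is convex and satisfies (3) and (4).*

*(a) If $\eta\le\psi(\phi(0))$, then $\kappa\ge g(1/2)\lfloor\log_2(k-1)\rfloor$.*

*(b) We have $g(\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$, with a constant depending on the loss.*

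The margin condition in (a) ensures that a point separated with unit margin costs no more than a tie between two candidates. It holds in the regime recommended in [14], which is the second loss in (6) with $\gamma=1$ and large $p$. For $p\ge\ln k$, that loss satisfies (4) with $\kappa=1$ and $\eta=(\ln k)/p\le1\le\psi(\phi(0))$. Hence
$$g(1/2)\le1/\lfloor\log_2(k-1)\rfloor .$$
The class size leaves (4) but reappears in (3).

Both parts are attained, up to constants, by ordinary maximum entropy. Take
$$L(z,y)=\ln\Big(1+\sum_{c\ne y}e^{-p(z_y-z_c)}\Big),\qquad p=\ln(2k).$$
Its excess loss is a Kullback–Leibler divergence, so Pinsker's inequality gives (3) with $g(\epsilon)=\epsilon^2/2$. If $m=\min_{c\ne y}(z_y-z_c)$, then
$$L(z,y)\le\ln\big(1+(k-1)e^{-pm}\big)\le p\,h(m)+\ln(3/2).$$
Thus (4) holds with $\kappa=\ln(2k)$ and $\eta<\ln2=\psi(\phi(0))$.

A quadratic barrier was previously known under local smoothness and strong convexity assumptions [7]. Part (b) uses neither. It fails for two candidates, as the hinge loss shows.

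## 5 Conclusion

For convex losses with deterministic prediction, we determined the exact height needed for a convex comparison function $g$. A linear comparison costs $H_{k-1}$, and the cost is class-size independent precisely when $\sum_jg(1/j)$ converges.

Under the conditions of Theorem 4.1, maximum entropy is optimal within the form (2), both in its order of over-penalization and in its comparison exponent. Outside that form, the loss (5) gives either a linear comparison at the same logarithmic cost or a nearly linear one at constant cost.

## A Three general lemmas

The first lemma is a standard minimax identity.

**Lemma A.1** *In the setting of Theorem 2.1, let $V(T)=\inf_z\max_{y\in T}L(z,y)$ for nonempty $T$. Then $V(T)=\max_qW^*(q)$, where $q$ ranges over the distributions supported on $T$.*

*Proof.* Clearly $W^*(q)\le V(T)$. Consider the vectors $v\in\mathbb R^T$ that dominate $(L(z,y))_{y\in T}$ for some $z$. They form a convex set disjoint from the open orthant $\{v:v_y<V(T)\text{ for all }y\}$. A separating hyperplane has a nonnegative normal. Normalizing it gives a distribution $q$ with $W(z,q)\ge V(T)$ for all $z$. $\square$

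The second is the stability lemma of [14].

**Lemma A.2** *Let $L_1,\dots,L_{n+1}$ be continuous convex functions on $\mathcal H$. Let $\tilde{\mathbf w}$ minimize $\sum_iL_i(\mathbf w)+\frac{\lambda n}2\|\mathbf w\|^2$, and let $\tilde{\mathbf w}^i$ be the minimizer when $L_i$ is omitted. There are subgradients $\mathbf v_i\in\partial L_i(\tilde{\mathbf w})$ such that*
$$\lambda n\tilde{\mathbf w}=-\sum_i\mathbf v_i,\qquad\|\tilde{\mathbf w}^i-\tilde{\mathbf w}\|\le\frac{\|\mathbf v_i\|}{\lambda n}.$$

*Proof.* The equality is the optimality condition. The objective without $L_i$ is $\lambda n$-strongly convex and has the subgradient $-\mathbf v_i$ at $\tilde{\mathbf w}$, which gives the inequality. $\square$

For the third, write $\delta_x\phi(t)=\phi(t+x)+\phi(t-x)-2\phi(t)$.

**Lemma A.3** *Let $\phi$ be convex on $\mathbb R$ and not affine on an open interval $I$. There are $[u,v]\subset I$ and $c>0$ such that, for every small $x>0$, some $t\in[u,v]$ has $\delta_x\phi(t)\ge cx^2$.*

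*Proof.* Choose points of differentiability $u<v$ in $I$ with $\phi'(u)<\phi'(v)$. Then
$$\int_u^v\delta_x\phi(t)\,dt=\int_0^x[\phi(v+r)-\phi(v-r)-\phi(u+r)+\phi(u-r)]\,dr,$$
and the right side equals $(\phi'(v)-\phi'(u)+o(1))x^2$. $\square$

## B Proofs of Theorem 2.1 and Corollary 2.1

**The theorem.** We show by induction that $V(T)\ge A_{|T|}$ for every nonempty $T$. For singletons this is the assumption $L\ge0$.

Let $|T|=j+1$ and $\xi>0$, and choose $z$ with $\max_{y\in T}L(z,y)\le V(T)+\xi$. Choose $T'\subset T$ of size $j$ with $d(z)\notin T'$. By Lemma A.1, some $q$ supported on $T'$ has $W^*(q)=V(T')$. Since $q_{d(z)}=0$ and $\max_cq_c\ge1/j$, inequality (3) gives
$$g(1/j)\le W(z,q)-W^*(q)\le V(T)+\xi-V(T').\tag{7}$$
Hence $V(T)\ge A_j+g(1/j)-\xi=A_{j+1}-\xi$. Let $\xi\to0$. $\square$

If $W^*(q)=C(1-\max_cq_c)$, then $V(T)=C(1-1/|T|)$. For $g(\epsilon)=\epsilon$ and $j=k-1$, inequality (7) forces $C\ge k$. The height is then at least $k-1$, as stated in Section 2.

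**The corollary.** Write $\Delta(z,q)=W(z,q)-W^*(q)$. It suffices to prove (3) with $g(\epsilon)=\epsilon$. Since $L$ is continuous and we may raise $z_{d(z)}$ slightly, we can assume that $z$ has a unique largest entry.

Let $q^\circ$ be a point mass on a label other than $d(0)$. Apply the hypothesis to a single input with zero features and label distribution $q^\circ$. This gives $\Delta(0,q^\circ)\ge1$.

Fix $z$ and $q$, and choose $\beta\in(0,1/4]$ with $\beta\Delta(z,q)\le1/4$. For $\xi\in(0,1/4]$, choose $z^\circ$ with $\Delta(z^\circ,q^\circ)\le\xi$. Consider two inputs:

- The first has probability $1-\beta$, scalar features $z^\circ_c$, and label distribution $q^\circ$.
- The second has probability $\beta$, scalar features $z_c$, and label distribution $q$.

Then
$$Q(1)-Q^*\le\xi+\beta\Delta(z,q)\le\tfrac12,\qquad Q(0)-Q^*\ge\tfrac34 .$$
With probability tending to one, the objective in (1) is smaller at $1$ than at $0$. By convexity, $\hat{\mathbf w}_S>0$ on this event, so the prediction at the second input is $d(z)$. The hypothesis therefore implies
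$$\beta\big(\max_cq_c-q_{d(z)}\big)\le\xi+\beta\Delta(z,q).$$
Let $\xi\to0$ and divide by $\beta$. $\square$

## C Proof of Theorem 3.1

Let $u_T$ be the uniform distribution on $T$. Linear programming duality gives
$$B(q):=\max\Big\{\sum_T\nu_TA_{|T|}:\ \nu\ge0,\ \sum_T\nu_Tu_T=q\Big\}=\min\big\{q\cdot v:\ \bar v_T\ge A_{|T|}\text{ for all }T\big\}.$$
The maximization is feasible, using singletons, and bounded, since its constraints imply $\sum_T\nu_T=1$. Fix optimal solutions $\nu$ and $v$.

**(a)** At $z=-v/s$ we have
$$L_g(z,y)=v_y+\max_{T\ni y}\big(A_{|T|}-\bar v_T\big)\le v_y .$$
Hence $W^*(q)\le B(q)$.

Now take any $z$ and put $c=d(z)$. If $c\in T$, use the set $T$ in (5) for each $y\in T$ and average. This gives $W(z,u_T)\ge A_{|T|}$. If $c\notin T$, use $T\cup\{c\}$ instead. Since $z_c$ is a largest score,
$$W(z,u_T)\ge A_{|T|+1}+s(\bar z_{T\cup\{c\}}-\bar z_T)\ge A_{|T|}+g(1/|T|).$$
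Sum these inequalities with weights $\nu_T$, and apply Jensen's inequality using $g(0)=0$:
$$W(z,q)\ge B(q)+\sum_{T\not\ni c}\nu_T\,g(1/|T|)\ge B(q)+g\Big(\sum_{T\not\ni c}\frac{\nu_T}{|T|}\Big).$$
In particular $W^*(q)=B(q)$. For every label $b$,
$$q_b-q_c=\sum_T\frac{\nu_T}{|T|}\big(\mathbf 1[b\in T]-\mathbf 1[c\in T]\big)\le\sum_{T\not\ni c}\frac{\nu_T}{|T|}.$$
Since $g$ is nondecreasing, (3) follows.

**(b)** The sequence $A_i$ is nondecreasing, so $L_g(0,y)=A_j$. Let $m=\min_{c\ne y}(z_y-z_c)$. A set $T\ni y$ of size $i\ge2$ contributes to (5) at most
$$A_i-s\,\frac{i-1}{i}\,m\le s\,\frac{i-1}i\,(1-m)\le s\Big(1-\frac1k\Big)h(m).$$
The singleton contributes zero.

**(c)** For a competing loss, $W^*$ is concave and symmetric. Its maximum over distributions on $T$ is therefore attained at $u_T$. Lemma A.1 and Appendix B give $W^*(u_T)=V(T)\ge A_{|T|}$. By concavity,
$$W^*(q)\ge\sum_T\nu_TW^*(u_T)\ge B(q).\qquad\square$$

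## D Proof of Theorem 3.2

Draw $n+1$ examples, let $L_i(\mathbf w)=L_g(z(\mathbf w,X_i),Y_i)$, and use the notation of Lemma A.2.

Each $L_i$ is a maximum of finitely many affine functions $A_{|T|}+\mathbf a_T\cdot\mathbf w$, where
$$\|\mathbf a_T\|\le s(1-1/|T|)M\le\kappa M.$$
For a singleton $T$, both $\mathbf a_T$ and $A_{|T|}$ vanish. Otherwise $A_{|T|}\ge g(1)=1$. The subgradient $\mathbf v_i$ is a convex combination of the active slopes, and $L_i(\tilde{\mathbf w})-\mathbf v_i\cdot\tilde{\mathbf w}$ is the same combination of their offsets. Thus
$$\|\mathbf v_i\|\le\kappa M\min\{1,\ L_i(\tilde{\mathbf w})-\mathbf v_i\cdot\tilde{\mathbf w}\}.$$

Put $G=\sum_iL_i(\tilde{\mathbf w})+\frac{\lambda n}2\|\tilde{\mathbf w}\|^2$. Each $L_i$ is $\kappa M$-Lipschitz, and $-\sum_i\mathbf v_i\cdot\tilde{\mathbf w}=\lambda n\|\tilde{\mathbf w}\|^2$. Lemma A.2 therefore gives
$$\sum_iL_i(\tilde{\mathbf w}^i)\le G+\frac{\kappa^2M^2}{\lambda n}\min\{n+1,\ 2G\}.$$
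The expectation of the left side is $(n+1)\mathbf E_SQ(\hat{\mathbf w}_S)$. By optimality of $\tilde{\mathbf w}$,
$$\mathbf E\,G\le(n+1)\inf_{\mathbf w}\Big[Q(\mathbf w)+\frac\lambda2\|\mathbf w\|^2\Big].$$

The first term of the minimum, together with Theorem 3.1(a) and Jensen's inequality, yields the first claim.

For the second claim, note that if $d(z)\ne y$, the set $T=\{y,d(z)\}$ shows $L_g(z,y)\ge1$. Hence $\ell_D\le Q$. Now use the second term of the minimum and Theorem 3.1(b). $\square$

## E Proof of Theorem 4.1

A convex function of the margins $m_c=z_y-z_c$ that lies between $0$ and $\eta+\kappa(1+\|m\|_\infty)$ is $\kappa$-Lipschitz in the sup norm. In particular, the functions
$$F_j(m)=\psi(j\phi(m)),\qquad1\le j\le k-1,$$
are convex and $\kappa$-Lipschitz on $\mathbb R$, and $F_j(1)\le\eta$.

If $\phi$ is constant on $[0,\infty)$, then $z=0$ minimizes the loss for every label. This forces $g\equiv0$, and both claims hold. We exclude this case, so $\kappa>0$.

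### Part (a)

Take three candidates and $z=0$, and let $q$ be uniform on the two labels other than $d(0)$. Call them $1$ and $2$. Since $\phi\ge0$, every $z'$ satisfies
$$W(z',q)\ge\tfrac12F_1(z'_1-z'_2)+\tfrac12F_1(z'_2-z'_1)\ge F_1(0).$$
Writing $a=\phi(0)$, we obtain from (3)
$$\psi(2a)-\psi(a)\ge g(1/2).$$

Let $j$ be a power of two with $2\le j\le k-1$. Then $F_j(0)\ge\psi(2a)$ and $F_j(1)\le\eta\le\psi(a)$. By the Lipschitz property, the interval
$$I_j=\{m\in(0,1):\psi(a)<F_j(m)<\psi(2a)\}$$
has length at least $g(1/2)/\kappa$. On $I_j$ we have $a<j\phi(m)<2a$, so these intervals are disjoint. There are $\lfloor\log_2(k-1)\rfloor$ of them in $(0,1)$, which proves (a).

### Part (b)

Take three candidates and write $z=(t+x,t-x,0)$. With $f(m,m')=\psi(\phi(m)+\phi(m'))$, the three losses are
$$L_1=f(2x,t+x),\qquad L_2=f(-2x,t-x),\qquad L_3=f(-t-x,-t+x).$$
Note that $|L_1-L_2|\le4\kappa|x|$. Both $U=L_1+L_2$ and $L_3$ are convex in $(t,x)$ and even in $x$. For fixed $t$, they are therefore smallest at $x=0$. As functions of $t$, $U$ is nonincreasing and $L_3$ is nondecreasing.

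For $\beta\in[0,1]$, put
$$r_\beta=U+\beta L_3,\qquad r_\beta^*=\inf_tr_\beta(t,0),\qquad\rho_\beta(x)=\inf_tr_\beta(t,x)-r_\beta^*.$$
The function $\rho_\beta$ is convex and even, and it vanishes at zero. Below, $c$ denotes positive constants that depend only on the loss.

**Claim.** *For every small $x>0$ there is $\beta\in[0,1]$ with $\rho_\beta(x)\ge cx^2$.*

Fix $\tau>0$ at which the right derivative of $\phi$ is negative. For $t>x>0$, define
$$\beta=-\partial_tU(t,x)/\partial_tL_3(t,x),$$
using right derivatives. The denominator is positive, because $L_3(\cdot,x)$ is convex and strictly increasing on $[0,\infty)$. So $\beta\ge0$.

To see that $\beta\le1$, regard $U+L_3$ as a function of $z$. It is convex, symmetric, and invariant under adding constants. Any subgradient $v$ therefore satisfies $\sum_iv_i=0$ and $(v_i-v_j)(z_i-z_j)\ge0$. Since $z_3$ is strictly the smallest score, $v_1+v_2\ge0$. Hence $\partial_t(U+L_3)\ge0$, which gives $\beta\le1$.

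With this $\beta$, the point $t$ minimizes $r_\beta(\cdot,x)$. Consequently
$$\rho_\beta(x)\ge[U(t,x)-U(t,0)]+\beta\,[L_3(t,x)-L_3(t,0)],\tag{8}$$
and both brackets are nonnegative. It remains to choose $t$.

*Case 1: $\phi$ is not affine on $(-\tau,0)$.* On $[-\tau,\tau]$, the function $\phi$ is Lipschitz and the convex function $F_2$ has slope at most $-c$. So all difference quotients of $\psi$ on $J=[2\phi(\tau),2\phi(-\tau)]$ are at least $c$.

Lemma A.3 supplies $t$ in a fixed compact subset of $(0,\tau)$ with $\delta_x\phi(-t)\ge cx^2$. For small $x$, all arguments of $\psi$ in (8) lie in the interior of $J$. Hence
$$L_3(t,x)-L_3(t,0)\ge cx^2,\qquad-\partial_tU(t,x)\ge c.$$
Since $\partial_tL_3\le\kappa$, we also have $\beta\ge c$. The claim follows from (8).

*Case 2: $\phi$ is affine on $(-\tau,0)$.* Let $\phi_\infty=\inf\phi$. For each $m'$, convexity of $f(\cdot,m')$ shows that $\psi$ is convex on the open interval $\phi(m')+(\phi(0),\phi(-\tau))$. These intervals cover the half-line $(\phi(0)+\phi_\infty,\infty)$, so $\psi$ is convex there. There are two subcases.

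- If $\phi$ is not affine on $(0,\tau)$, apply Lemma A.3 with $I=(0,\tau)$.
- If $\phi$ is affine on $(0,\tau)$, the same argument shows that $\psi$ is convex on the larger half-line $(\phi(\tau)+\phi_\infty,\infty)$. Apply Lemma A.3 with $I=(0,\infty)$. This is allowed because $\phi$ starts with negative slope and is bounded below.

In either subcase we obtain $t$ in a fixed interval $[u,v]\subset(0,\infty)$ with $\delta_x\phi(t)\ge cx^2$. The compact set $\phi(0)+\phi([u,v])$ lies in an open half-line on which $\psi$ is convex and strictly increasing. The subgradients of $\psi$ on that compact set are therefore at least $c$. For small $x$, the subgradient inequality at $\phi(0)+\phi(t)$ gives
$$U(t,x)-U(t,0)\ge c\,[\delta_{2x}\phi(0)+\delta_x\phi(t)]\ge cx^2 .$$
By (8), this completes the proof of the claim.

Now fix the constant $c$ of the claim, a small $x>0$, and the corresponding $\beta$. Set
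$$\theta=\frac{cx}{4\kappa},\qquad q=\frac{(1+\theta,\ 1-\theta,\ \beta)}{2+\beta}.$$
By convexity, $\rho_\beta(x')\ge cx|x'|$ whenever $|x'|\ge x$. So every score vector $z'=(t+x',t-x',0)$ satisfies
$$(2+\beta)W(z',q)=r_\beta(t,x')+\theta(L_1-L_2)\ge r_\beta^*+\rho_\beta(x')-cx|x'|\ge r_\beta^*-cx^2 .$$
Thus $(2+\beta)W^*(q)\ge r_\beta^*-cx^2$.

The infimum $r_\beta^*$ may be taken over $t\ge0$. Indeed, $r_\beta=(U+L_3)-(1-\beta)L_3$, the first term is smallest at $z=0$ by symmetry, and $L_3(t,0)\le L_3(0,0)$ for $t<0$.

At $z=(t,t,0)$ with $t\ge0$, we have $(2+\beta)W(z,q)=r_\beta(t,0)$. An arbitrarily small increase of $z_2$ makes label $2$ the prediction, with excess classification error $2\theta/(2+\beta)\ge2\theta/3$. Hence (3) and continuity of the loss give
$$g\Big(\frac{cx}{6\kappa}\Big)\le\frac{cx^2}{2}$$
for all small $x>0$. This proves (b). $\square$
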